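# SHARP LIMITS FOR THE EXISTENCE AND APPROXIMATE SUBADDITIVITY OF COMPOSED RADIAL EPIDERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang showed that generalized cone-convexity and weak domination make second-order weakly composed radial epiderivatives subadditive. We prove sharp quantitative converses. Suppose that the first-order epiderivative exists at a point, and that the existing epiderivatives of order at most $k$ are subadditive up to the error $\varepsilon\max\{\|x_1\|,\|x_2\|\}$. For real functions on subsets of an infinite-dimensional Hilbert space, the worst-case convexity gap of the radial cone of the epigraph is infinite for $k=1$, equals $\varepsilon$ for $k=2$, and equals $\varepsilon/\sqrt2$ for every $k\ge3$. The second-order value is the same in every infinite-dimensional Banach space. In an incomplete space no order gives a finite bound. We also characterize the possible sets of directions in which the second-order epiderivative of a continuous real function exists. Finally, for Benson proper efficient solutions in Banach spaces with solid ordering cones, we derive a multiplier rule from approximate second-order subadditivity, with an optimal universal error constant.

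**Mathematics Subject Classification.** 90C26, 90C46, 49J53, 39B82.

**Keywords.** Set-valued optimization, composed radial epiderivatives, Hyers–Ulam stability, Jung constant, Benson proper efficiency.

## 1. Introduction

Radial epiderivatives, introduced by Flores-Bazán [7], record the behaviour of a map on its whole domain, and so they can be used to study global solutions of nonconvex problems. Second-order derivatives can be obtained by applying a cone construction twice. Li, Zhu and Teo [12] and Wang, Li and Yu [17] did this with the contingent cone, and Zhang and Wang [19] did it with the radial cone. Zhang and Wang proved that their epiderivative exists if the ordering cone is Daniell and certain sets are bounded below. Under generalized cone-convexity and weak domination they proved that it is subadditive, and they used this to obtain multipliers.

One way to measure how far this convexity hypothesis can be relaxed is to allow an error in the subadditivity. Such questions go back to Hyers and Ulam [8]. The classical stability constants grow logarithmically with the dimension, and stability fails in infinite dimensions; see Casini and Papini [2], Laczkovich [10] and Dilworth, Howard and Roberts [3]. A different notion of approximate convexity, with an error proportional to the distance between the points, was developed by Luc, Ngai and Théra [13] and by Páles [15]. We show that first-order epiderivatives lead to the first theory and second-order epiderivatives lead exactly to the second. Third-order epiderivatives give a stronger inequality, which to our knowledge is new.

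Let $\kappa_k(X)$ be the best constant with which approximate subadditivity of order $k$ controls the convexity gap of a real function on a subset of $X$ (Definition 2.4). Our main result, Theorem 4.3, includes the following values.

| Space $X$ | $\kappa_1$ | $\kappa_2$ | $\kappa_k$, $k\ge3$ |
|---|---|---|---|
| infinite-dimensional Hilbert | $\infty$ | $1$ | $1/\sqrt2$ |
| $L_p[0,1]$, $1<p<\infty$, $p'=p/(p-1)$ | $\infty$ | $1$ | $2^{-1/\max\{p,p'\}}$ |
| incomplete normed | $\infty$ | $\infty$ | $\infty$ |

Thus, in Hilbert space, one more composition strictly improves on the construction of [19], and further compositions gain nothing. In Euclidean $n$-space the constant for $k\geq3$ is Jung's constant $\sqrt{n/(2n+2)}$.

Section 2 fixes the notation. Section 3 determines how far the existence theorem of [19] can be extended. Section 4 computes the stability constants. Section 5 gives the multiplier rule and matching examples.

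## 2. Preliminaries and notations

Let $X,Y$ be nonzero real normed spaces. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}C$. We give $W=X\times Y$ the sum norm and put
$$\mathbf e=(0,e),\qquad |(x,y)|=\|x\|.$$
So $|\cdot|$ is a seminorm on $W$ and $|\mathbf e|=0$. Cones need not be convex.

For $M\subset Y$, let $\operatorname{WMin}M=\{y\in M: M\cap(y-\operatorname{int}C)=\emptyset\}$. The set $M$ has the *weak domination property* if $M\subset \operatorname{WMin}M+(\operatorname{int}C\cup\{0\})$. The radial cone of a set $A$ at $a\in A$ is $R(A,a)=\operatorname{cl}\operatorname{cone}(A-a)$.

Let $E\subset X$, $F:E\to2^Y$ and $(x_0,y_0)\in\operatorname{graph}(F)$. Put
$$\operatorname{epi}(F)=\{(x,y):x\in E,\ y\in F(x)+C\},\qquad K=R(\operatorname{epi}(F),(x_0,y_0)).$$
The map $F$ is *generalized $C$-convex* at $(x_0,y_0)$ if $\operatorname{cone}(\operatorname{epi}(F)-(x_0,y_0))$ is convex. In that case $K$ is convex.

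Call a closed cone $\Lambda\subset W$ *epigraphical* if $\Lambda+(\{0\}\times C)=\Lambda$. The cone $K$ is epigraphical. Conversely, every epigraphical cone $\Lambda$ arises as $K$, at the origin, from the map with graph $\Lambda$. For $d\in K$, the cone
$$K_d:=R(K,d)=\operatorname{cl}\bigcup_{t>0}(K-td)$$
is epigraphical and contains $K$. Also $K_0=K$. We write $K_{d_1,d_2}=(K_{d_1})_{d_2}$ for $d_2\in K_{d_1}$, and so on.

**Definition 2.1.** For an epigraphical cone $\Lambda$, put
$$Q_\Lambda(x)=\{y:(x,y)\in\Lambda\},\qquad H_\Lambda(x)=\operatorname{WMin}Q_\Lambda(x).$$
The *weakly composed radial epiderivatives of order $k$* are the maps $H_\Lambda$ with $\Lambda=K_{d_1,\dots,d_{k-1}}$, where $\Lambda=K$ if $k=1$. We say that $H_\Lambda$ *exists* if $H_\Lambda(x)\neq\emptyset$ whenever $Q_\Lambda(x)\ne\emptyset$. A direction $d\in K$ is *admissible* if $H_{K_d}$ exists.

For $d=(u,v)$, the map $H_{K_d}$ is $D''_{wcr}F(x_0,y_0,u,v)$ of [19, Def. 3.1].

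**Definition 2.2.** Let $\varepsilon\ge0$. A map $H:X\to2^Y$ is *$\varepsilon$-subadditive* if, for all $x_1,x_2\in X$,
$$H(x_1)+H(x_2)+\varepsilon\max\{\|x_1\|,\|x_2\|\}e\subset H(x_1+x_2)+C.$$
The cone $K$, or the map $F$ at $(x_0,y_0)$, has *property* $S_k(\varepsilon)$ if $H_K$ exists and every existing epiderivative of order $k$ is $\varepsilon$-subadditive.

Zero directions are allowed, so $S_{k+1}(\varepsilon)$ implies $S_k(\varepsilon)$.

**Definition 2.3.** The *convexity gap* $\Delta(K)$ is the least $r\ge0$ such that
$$\sum_i\bigl(a_i+r|a_i|\mathbf e\bigr)\in K\quad\text{for every finite family }(a_i)\text{ in }K. \tag{2.1}$$
It is $+\infty$ if there is no such $r$.

Condition (2.1) says that a convex cone lies between $\{a+r|a|\mathbf e:a\in K\}$ and $K$. In particular, $\Delta(K)=0$ exactly when $K$ is convex. If $\dim W<\infty$, Carathéodory's theorem for cones shows that it suffices to test (2.1) on families of at most $\dim W$ terms.

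For real functions we take $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. If $g$ is continuous and positively homogeneous on a closed convex cone $E$, then $K=\operatorname{epi}(g)$ at the origin. For nonzero $b_i\in E$ we then have
$$\Delta(K)\ge\frac{g(\sum_i b_i)-\sum_i g(b_i)}{\sum_i\|b_i\|}. \tag{2.2}$$

**Definition 2.4.** The constant $\kappa_k(X)$ is the supremum of $\Delta(K)$ over all real functions on subsets of $X$ and all points at which they have $S_k(1)$.

Finally, let $Z$ be a normed space, let $D\subset Z$ be a closed convex pointed cone with nonempty interior, and let $G:E\to2^Z$. Consider
$$\text{(SP)}\qquad \operatorname{Min}_C F(x)\quad\text{subject to}\quad x\in U:=\{x\in E:G(x)\cap(-D)\neq\emptyset\}.$$
A pair with $x_0\in U$ and $y_0\in F(x_0)$ is a *Benson proper efficient solution* if
$$\operatorname{cl}\operatorname{cone}(F(U)+C-y_0)\cap(-C)=\{0\}.$$
We write $C^+,D^+$ for the dual cones, and $C^{+i}$ for the continuous linear functionals that are positive on $C\setminus\{0\}$.

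## 3. Existence of composed radial epiderivatives

We first show that existence and weak domination are the same condition.

**Lemma 3.1.** *For an epigraphical cone $\Lambda$, the following are equivalent:*

(i) *$H_\Lambda$ exists;*

(ii) *every $Q_\Lambda(x)$ has the weak domination property;*

(iii) $-\mathbf e\notin\Lambda$;

(iv) *there is $L>0$ such that $q+t\mathbf e\in\Lambda$, with $q\in W$ and $t\in\mathbb R$, implies $t\ge-L\|q\|$.*

*In this case $H_\Lambda$ is $\varepsilon$-subadditive if and only if*
$$a+b+\varepsilon\max\{|a|,|b|\}\mathbf e\in\Lambda\qquad(a,b\in\Lambda). \tag{3.1}$$

*Proof.* Clearly (ii) implies (i). If $-\mathbf e\in\Lambda$, then $Q_\Lambda(0)\supset C-\mathbb R_+e=Y$, which has no weakly minimal point. So (i) implies (iii).

Assume (iii), and put $L=1/\operatorname{dist}(-\mathbf e,\Lambda)$. If $q+t\mathbf e\in\Lambda$ and $t<0$, then $q/(-t)-\mathbf e\in\Lambda$, so $-t\le L\|q\|$. This gives (iv).

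Assume (iv), and let $y\in Q_\Lambda(x)$. There is a largest $t\ge0$ with $y-te\in Q_\Lambda(x)$. The point $y-te$ is weakly minimal, because each $c\in\operatorname{int}C$ belongs to $se+C$ for some $s>0$. This proves (ii). It also shows that $Q_\Lambda(x)=H_\Lambda(x)+C$, which gives the last assertion. □

Since $K\subset K_d$, no direction is admissible unless $H_K$ exists. When it does, define
$$\gamma(a)=\inf\{t\in\mathbb R:a+t\mathbf e\in K\}\in\mathbb R\cup\{+\infty\}.$$
Then $\gamma(a)\le t$ if and only if $a+t\mathbf e\in K$. Hence $\gamma$ is lower semicontinuous and positively homogeneous, $\gamma(a+t\mathbf e)=\gamma(a)-t$, and $\operatorname{graph}(H_K)=\{\gamma=0\}$. By Lemma 3.1, $\gamma\ge-L_0\|\cdot\|$ for some $L_0$.

The implication in Lemma 3.1(iv) passes from a set to its closed conical hull. So it holds for $K_d$, with a given $L$, exactly when
$$\gamma(a)\ge-L\|a-d\|\qquad(a\in W). \tag{3.2}$$

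**Lemma 3.2.** *Let $X,Y$ be Banach spaces and let $H_K$ exist. Let $J\subset W$ be a compact segment, possibly a point, on which $\gamma$ has a unique minimizer $z$, with $\gamma(z)<\infty$. Then there are points $w_n$, for large $n$, such that*
$$w_n\to z,\qquad\gamma(w_n)\to\gamma(z),\qquad n\operatorname{dist}(w_n,J)\to0,$$
*the directions $d_n=w_n+\gamma(w_n)\mathbf e$ are admissible, and $q+t\mathbf e\in K_{d_n}$ implies both*
$$t\ge-(n+1)\|q\|, \tag{3.3}$$
$$t+n\operatorname{dist}(q,J)+\tfrac1n\|q-w_n\|\ge\gamma(w_n). \tag{3.4}$$

*Proof.* For $n>L_0$, the function $\Phi_n=\gamma+n\operatorname{dist}(\cdot,J)$ satisfies
$$\Phi_n\ge(n-L_0)\operatorname{dist}(\cdot,J)-L_0\max_{a\in J}\|a\|.$$
Ekeland's principle [5] gives $w_n$ with $\Phi_n(w_n)\le\gamma(z)$ that minimizes $\Phi_n+\frac1n\|\cdot-w_n\|$. Thus $\operatorname{dist}(w_n,J)\to0$, and every cluster point of $(w_n)$ minimizes $\gamma$ on $J$. So $w_n\to z$. Lower semicontinuity and $\Phi_n(w_n)\le\gamma(z)$ give the other two limits.

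Put $P(q)=n\operatorname{dist}(q,J)+\frac1n\|q-w_n\|$. This function is convex, nonnegative and $(n+1)$-Lipschitz, and $w_n$ minimizes $\gamma+P$. Hence (3.2) holds for $d_n$ with $L=n+1$. This gives admissibility and (3.3).

Suppose that $q+t\mathbf e+sd_n\in K$ with $s>0$, and put $q'=(q+sw_n)/(1+s)$. Then
$$(1+s)(\gamma+P)(w_n)\le(1+s)(\gamma+P)(q')\le t+P(q)+s(\gamma+P)(w_n).$$
So $t+P(q)\ge\gamma(w_n)$. By continuity of $P$, this extends to $q+t\mathbf e\in K_{d_n}$. □

**Theorem 3.1.** *Let $X,Y$ be Banach spaces and let $H_K$ exist. Then the admissible directions form a dense $F_\sigma$ subset of $\operatorname{graph}(H_K)$.*

*Proof.* For each integer $L$, the directions $d\in K$ satisfying (3.2) form a closed subset of $\{\gamma=0\}$. Density follows from Lemma 3.2 with $J=\{z\}$ and $\gamma(z)=0$. □

For a real function, $K=\operatorname{epi}(g)$ with $g=\gamma(\cdot,0)$. By (3.2), $(u,v)$ is admissible exactly when $v=g(u)$ and, for some $L$,
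$$g(x)\ge g(u)-L\|x-u\|\qquad(x\in X). \tag{3.5}$$
The next result shows that Theorem 3.1 cannot be improved.

**Theorem 3.2.** *For a subset $S$ of the unit sphere of a normed space $X$, the following are equivalent.*

(i) *There is a continuous $f:X\to\mathbb R$ with $f(0)=0$ such that, at the origin, $H_K$ exists and $S$ is the set of unit vectors $u$ for which some $(u,v)$ is admissible.*

(ii) *$S$ is an $F_\sigma$ set which, if $X$ is complete, is dense in the sphere.*

*If $X$ is a Hilbert space, $f$ can be chosen with a globally Lipschitz gradient.*

*Proof.* Assume (i). The function $g\le f$ is finite and lower semicontinuous, so (3.5) defines a closed set of points $u$ for each $L$. If $X$ is complete, density follows from Theorem 3.1 and homogeneity.

Assume (ii), and write $S$ as the union of increasing closed sets $S_j$. Let $\Sigma$ be the unit sphere of the completion $\widehat X$. Put $T=S$ if $X$ is complete, and $T=\Sigma\setminus X$ otherwise. In both cases $T$ is dense in $\Sigma$. Let $N_j$ be a maximal $9^{-j}$-separated subset of $T$. Taking closures in $\widehat X$, define
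$$T_j=\mathbb R_+(\operatorname{cl}S_j\cup N_1\cup\dots\cup N_j),\qquad \zeta(x)=\sum_{j\ge1}3^j\operatorname{dist}(x,T_j).$$
The $T_j$ are increasing closed cones, and their union meets the unit sphere of $X$ in $S$. Since $\operatorname{dist}(x,T_j)\le9^{-j}\|x\|$, the function $\zeta$ is continuous and positively homogeneous on $\widehat X$, with $0\le\zeta\le\frac12\|\cdot\|$.

If $u\in S$, all but finitely many terms of the series attain their minimum at $u$, and the others are Lipschitz. So $\zeta$ satisfies (3.5) at $u$.

If $u\in X\setminus S$ is a unit vector, then $\operatorname{dist}(u,T_j)>0$ for every $j$. Choose $w\in T_j$ with $\|w-u\|\le\frac43\operatorname{dist}(u,T_j)$. Then
$$\zeta(w)-\zeta(u)\le\sum_{i<j}3^i\|w-u\|-3^j\operatorname{dist}(u,T_j)\le-\tfrac14\,3^j\|w-u\|.$$
So (3.5) fails on $\widehat X$ for every $L$, and by continuity it fails on $X$. Thus $f=\zeta|_X$ satisfies (i).

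Now let $X$ be a Hilbert space. The function $g=\zeta-\|\cdot\|\le0$ satisfies (3.5) at the same points as $\zeta$. Put
$$g^\sharp(z)=\sup_w\{g(w)-\tfrac12\|z-w\|^2\},\qquad f(x)=\inf_z\{g^\sharp(z)+\|x-z\|^2\}.$$
The function $g^\sharp+\frac12\|\cdot\|^2$ is finite, convex and lower semicontinuous, and $f(x)+\|x\|^2$ is its Moreau envelope at $2x$. Hence $f$ has a Lipschitz gradient. Moreover $g\le f\le g^\sharp$, $f(0)=0$, and
$$g^\sharp(tu)/t=\sup_w\{g(w)-\tfrac t2\|u-w\|^2\}\to g(u)\qquad(t\to\infty).$$
Therefore $R(\operatorname{epi}(f),0)=\operatorname{epi}(g)$, and $f$ satisfies (i). □

**Remark 3.1.** Lemma 3.1 implies [19, Thm. 3.2] without the Daniell assumption. By Theorem 3.2, a function on $\mathbb R^2$ with Lipschitz gradient can have only countably many admissible rays. The series $\zeta$ is of Takagi–van der Waerden type (compare [6]), and the smoothing is that of Lasry and Lions [11]. The role of completeness parallels Sullivan's converse to Ekeland's principle [16].

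## 4. Approximately subadditive composed radial epiderivatives

We begin with an exact description of the second-order property.

**Theorem 4.1.** *Let $X,Y$ be Banach spaces and let $H_K$ exist. Then $K$ has $S_2(\varepsilon)$ if and only if*
$$\lambda a+(1-\lambda)b+\varepsilon\lambda(1-\lambda)|a-b|\mathbf e\in K\qquad(a,b\in K,\ 0\le\lambda\le1). \tag{4.1}$$
*In this case, for finite families,*
$$\sum_i a_i+\varepsilon\sum_i|a_i|\,\mathbf e\in K_d\qquad(d\in K,\ a_i\in K_d), \tag{4.2}$$
$$\sum_i a_i+\varepsilon\Bigl(\sum_i|a_i|-\max_i|a_i|\Bigr)\mathbf e\in K\qquad(a_i\in K). \tag{4.3}$$
*In particular, $\Delta(K)\le\varepsilon$.*

*Proof.* Assume $S_2(\varepsilon)$, and let $z=\lambda a+(1-\lambda)b$. By (3.1) for $K$, we have $\gamma(z)<\infty$. Apply Lemma 3.2 with $J=\{z\}$. Both $\lambda(a-d_n)$ and $(1-\lambda)(b-d_n)$ lie in $K_{d_n}$, so (3.1) gives
$$z-w_n+(\varepsilon m_n-\gamma(w_n))\mathbf e\in K_{d_n},$$
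where
$$m_n=\max\{\lambda|a-w_n|,(1-\lambda)|b-w_n|\}\to\lambda(1-\lambda)|a-b|.$$
By (3.3), $\gamma(w_n)\le\varepsilon m_n+(n+1)\|z-w_n\|$. Passing to the limit proves (4.1).

Conversely, assume (4.1). Let $a\in K-sd$ and $b\in K-td$ with $s,t>0$. Apply (4.1) to $d+a/s$ and $d+b/t$, with $\lambda=s/(s+t)$. This gives
$$a+b+\varepsilon\frac{|ta-sb|}{s+t}\mathbf e\in K-(s+t)d. \tag{4.4}$$
The fraction is at most $\max\{|a|,|b|\}$. Taking closures gives (3.1) for $K_d$, and hence $S_2(\varepsilon)$.

For (4.2), it suffices to consider $a_i\in K-t_id$ with $t_i>0$. Start with $0\in K-sd$ and add the $a_i$ one at a time by (4.4). Step $i$ increases the coefficient of $\mathbf e$ by at most $\varepsilon(|a_i|+t_is^{-1}\sum_j|a_j|)$. Let $s\to\infty$.

When $d=0$, we may let $s\to\infty$ directly in (4.4). This yields
$$a+b+\varepsilon|b|\mathbf e\in K\qquad(a,b\in K). \tag{4.5}$$
Starting with a term of largest seminorm and iterating gives (4.3). □

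**Remark 4.1.** For $K=\operatorname{epi}(g)$, condition (4.1) is $\varepsilon$-convexity of $g$ in the sense of [13, 15]. Estimates of the type (4.2) are familiar in that theory. The point of Theorem 4.1 is that composed epiderivatives detect exactly this property, although they may exist in very few directions.

Condition (4.1) bounds $\gamma$ at one point of a chord. At order three we obtain a better bound when $\gamma$ stays large on an interval.

**Lemma 4.1.** *Let $X,Y$ be Banach spaces and let $K$ have $S_3(\varepsilon)$. Let $a,b\in K$, $h=b-a$ and $c,s,\sigma>0$, with $s+\sigma\le1$. If $\gamma(a+\tau h)\ge c$ for all $\tau\in[s,1-\sigma]$, then*
$$\frac cs+\frac c\sigma\le\varepsilon|h|.$$

*Proof.* Put $\chi(\tau)=\gamma(a+\tau h)$. By decreasing $c$ slightly, we may assume that $\chi>c$ on $[s,1-\sigma]$. Let $\tau_0$ be the largest $\tau\in[0,s]$ with $\chi(\tau)\le c$. It exists by lower semicontinuity, and $\tau_0<s$.

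Applying (4.1) to $a+\tau_0h+\chi(\tau_0)\mathbf e$ and $b$ gives $\limsup_{\tau\downarrow\tau_0}\chi(\tau)\le\chi(\tau_0)$. Hence $\chi(\tau_0)=c$, and so $\tau_0>0$.

The point $a+\tau_0h$ is the unique minimizer of $\gamma$ on $J=\{a+\tau h:\tau_0\le\tau\le1-\sigma\}$. Take $w_n,d_n$ from Lemma 3.2 and write
$$w_n=a+\tau_nh+\xi_n,\qquad\tau_0\le\tau_n\to\tau_0,\qquad n\|\xi_n\|\to0.$$
Since $K$ has $S_3(\varepsilon)$, the cone $K_{d_n}$ has $S_2(\varepsilon)$. It therefore satisfies (4.5). It contains $b$ and $\theta_n(a-d_n)$, where $\theta_n=\sigma/\tau_n$. Thus $q_n+t_n\mathbf e\in K_{d_n}$ for
$$q_n=b+\theta_n(a-w_n)=b-\sigma h-\theta_n\xi_n,\qquad t_n=\theta_n\bigl(\varepsilon|a-w_n|-\gamma(w_n)\bigr).$$
As $b-\sigma h\in J$, we have $n\operatorname{dist}(q_n,J)\to0$. Letting $n\to\infty$ in (3.4) gives
$$\sigma\varepsilon|h|-\sigma c/\tau_0\ge c.$$
Since $\tau_0<s$, the assertion follows. □

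**Theorem 4.2.** *Let $X,Y$ be Banach spaces and let $K$ have $S_3(\varepsilon)$. If $a_1,\dots,a_N\in K$, $\lambda_i>0$ and $\sum_i\lambda_i=1$, then*
$$\sum_i\lambda_ia_i+\frac\varepsilon2\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|\,\mathbf e\in K. \tag{4.6}$$

*Proof.* Put $\Pi=\operatorname{conv}\{a_1,\dots,a_N\}$ and $z=\sum_i\lambda_ia_i$. Then $z$ is in the relative interior of $\Pi$. The function $\gamma$ is bounded on $\Pi$, by (4.3) and $\gamma\ge-L_0\|\cdot\|$.

Fix $\eta,\delta>0$ and put $\rho=\varepsilon|\cdot|+\eta\|\cdot\|$. Convolution on the finite-dimensional space $\operatorname{span}\Pi$ gives an even, smooth, convex function $\omega$ with $\rho\le\omega\le\rho+\delta$.

Let $\mathcal M$ be the weak\* compact convex set of Borel probability measures on $\Pi$ with barycentre $z$. The lower semicontinuous functional
$$\Psi(\mu)=\int\gamma\,d\mu+\frac12\iint\omega(a-b)\,d\mu(a)\,d\mu(b)$$
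has a minimizer $\mu\in\mathcal M$. We shall show that $\mu$ concentrates at $z$ as $\delta\to0$.

Put $V(a)=\int\omega(a-b)\,d\mu(b)$, a smooth convex function. Differentiating $\Psi$ along segments in $\mathcal M$ gives
$$\int(\gamma+V)\,d\nu\ge\int(\gamma+V)\,d\mu\qquad(\nu\in\mathcal M).$$
So the convex envelope of $\gamma+V$ on $\Pi$ has value at least $\int(\gamma+V)\,d\mu$ at $z$. Let $A$ be an affine function supporting this envelope at $z$. Then $\gamma+V-A$ is nonnegative on $\Pi$ and has nonpositive $\mu$-integral. Hence it vanishes $\mu$-almost everywhere.

We claim that any two zeros $a,b\in\Pi$ of $\gamma+V-A$ satisfy
$$\langle V'(b)-V'(a),b-a\rangle\le\varepsilon|b-a|. \tag{4.7}$$
The points $\tilde a=a+\gamma(a)\mathbf e$ and $\tilde b=b+\gamma(b)\mathbf e$ lie in $K$. For $0\le\tau\le1$,
$$\gamma\bigl((1-\tau)\tilde a+\tau\tilde b\bigr)\ge v(\tau):=(1-\tau)V(a)+\tau V(b)-V\bigl((1-\tau)a+\tau b\bigr).$$
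The function $v$ is smooth and concave, with $v(0)=v(1)=0$. The left side of (4.7) equals $v'(0)-v'(1)$, so we may assume that $v\not\equiv0$. For small $c>0$, write $\{v\ge c\}=[s_c,1-\sigma_c]$. As $c\downarrow0$, we have $c/s_c\to v'(0)$ and $c/\sigma_c\to-v'(1)$. Lemma 4.1, applied to $\tilde a,\tilde b$, proves (4.7).

Now integrate (4.7) against $\mu\otimes\mu$. Since $\omega'$ is odd and $\omega$ is convex,
$$\begin{aligned}
\varepsilon\iint|a-b|&\ge2\int\langle V'(a),a-z\rangle
=\iint\langle\omega'(a-b),a-b\rangle\\
&\ge\iint\bigl(\omega(a-b)-\omega(0)\bigr)\ge\iint\rho(a-b)-\delta.
\end{aligned}$$
It follows that $\int\|a-z\|\,d\mu\le\iint\|a-b\|\le\delta/\eta$.

On the other hand, comparison with the measure having mass $\lambda_i$ at $a_i$ gives
$$\int\gamma\,d\mu\le\Psi(\mu)\le\frac12\sum_{i,j}\lambda_i\lambda_j\rho(a_i-a_j)+\frac\delta2.$$
As $\delta\to0$, the lower limit of the left side is at least $\gamma(z)$, because $\gamma$ is bounded and lower semicontinuous on $\Pi$. Letting $\eta\to0$ afterwards proves (4.6). □

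**Remark 4.2.** For $N=2$, (4.6) is exactly (4.1). The first variation of $\Psi$ is a standard device of potential theory, and the symmetrization is of the kind used by Minty [14].

The following examples supply the lower bounds. All are considered at the origin.

**Example 4.1.** Let $\ell_1,\dots,\ell_N\in X^*$ and $\delta>0$ satisfy $\|\ell_i-\ell_j\|\le\delta$. Put $g=-\delta^{-1}\max_i\ell_i$. This function is superadditive, and
$$g(x+x')\le g(x)+g(x')+\|x'\|.$$
By (3.5), the admissible directions are $d=(u,g(u))$. Superadditivity gives $K-td\subset K$, so $K_d=K$. Thus every existing epiderivative equals $H_K$, and $g$ has $S_k(1)$ **for all $k$**.

If unit vectors $b_j$ are biorthogonal to the $\ell_i$, then (2.2) gives
$$\Delta(K)\ge(1-1/N)/\delta. \tag{4.8}$$

Alternatively, let $X=\{x\in\mathbb R^{n+1}:\sum_ix_i=0\}$ and $\ell_i(x)=x_i$. Let $b_i$ be the orthogonal projections of the coordinate vectors onto $X$. Then $\sum_ib_i=0$ and $g(b_i)=-n/((n+1)\delta)$. For the norm $\max_ix_i-\min_ix_i$, we can take $\delta=1$, and $\|b_i\|=1$. This gives $\Delta(K)\ge n/(n+1)$. For the Euclidean norm, $\delta=\sqrt2$ and $\|b_i\|=\sqrt{n/(n+1)}$. This gives $\Delta(K)\ge\sqrt{n/(2n+2)}$.

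**Example 4.2.** Suppose that $b_1,\dots,b_n$ in a Banach space $X$ satisfy
$$\|\alpha\|_2\le\Bigl\|\sum_i\alpha_ib_i\Bigr\|\le(1+\eta)\|\alpha\|_2\qquad(\alpha\in\mathbb R^n).$$
By Dvoretzky's theorem [4], such vectors exist for all $n$ and $\eta>0$ if $\dim X=\infty$. Define $g(\sum_i\alpha_ib_i)=-\|\alpha\|_2$ for $\alpha\in\mathbb R^n_+$.

Let $\alpha,\beta\in\mathbb R_+^n$ be nonzero, with angle $\theta\le\pi/2$. Put $\xi=\lambda\alpha+(1-\lambda)\beta$ and $s=\lambda\|\alpha\|_2+(1-\lambda)\|\beta\|_2\ge\|\xi\|_2$. Since $1-\cos\theta\le\sin\theta$,
$$\begin{aligned}
s-\|\xi\|_2&=\frac{2\lambda(1-\lambda)\|\alpha\|_2\|\beta\|_2(1-\cos\theta)}{s+\|\xi\|_2}\\
&\le\lambda(1-\lambda)\frac{\|\alpha\|_2\|\beta\|_2\sin\theta}{\|\xi\|_2}
\le\lambda(1-\lambda)\|\alpha-\beta\|_2.
\end{aligned}$$
The last step holds because the pairs $\alpha,\beta$ and $\xi,\alpha-\beta$ span parallelograms of equal area. Zero vectors are covered by continuity. So (4.1) holds with $\varepsilon=1$, and $g$ has $S_2(1)$. By (2.2),
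$$\Delta(K)\ge(1-n^{-1/2})/(1+\eta).$$

**Example 4.3.** This is a homogeneous form of the known entropy example; see [3]. For $\alpha\in\mathbb R^n_+$, put
$$\mathcal E(\alpha)=\tfrac12\Bigl(\varphi\Bigl(\sum_i\alpha_i\Bigr)-\sum_i\varphi(\alpha_i)\Bigr),\qquad\varphi(t)=t\log_2t,\quad\varphi(0)=0.$$
Since $0\le\varphi(s+t)-\varphi(s)-\varphi(t)\le s+t$, we have
$$0\le\mathcal E(\alpha+\beta)\le\mathcal E(\alpha)+\mathcal E(\beta)+\max\{\|\alpha\|_1,\|\beta\|_1\}.$$

Let $\dim X\ge n$, and take a norm-attaining functional $\ell$ of norm one. Choose linearly independent $b_1,\dots,b_n$ with $\ell(b_i)=1$ and $\|b_i\|\le1+\eta$. For $x=\sum_i\alpha_ib_i$ with $\alpha\geq0$, set $g(x)=\mathcal E(\alpha)$. Since $\|\alpha\|_1=\ell(x)\le\|x\|$, the function $g$ has $S_1(1)$. By (2.2),
$$\Delta(K)\ge\frac{\log_2n}{2(1+\eta)}.$$

**Theorem 4.3.** *The constants of Definition 2.4 satisfy the following.*

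(i) *If $\dim X=n$, then $\frac12\log_2n\le\kappa_1(X)\le\frac12\log_2n+2$. If $\dim X=\infty$, then $\kappa_1(X)=\infty$.*

(ii) *Every infinite-dimensional Banach space has $\kappa_2(X)=1$. For each $k\ge2$, the maximum of $\kappa_k(X)$ over $n$-dimensional spaces is $n/(n+1)$.*

(iii) *For every $k\ge3$,*
$$\kappa_k(X)=\begin{cases}\sqrt{n/(2n+2)},&X\text{ Euclidean of dimension }n,\\ 1/\sqrt2,&X\text{ an infinite-dimensional Hilbert space},\\ 2^{-1/\max\{p,p'\}},&X=L_p[0,1],\ 1<p<\infty.\end{cases}$$

(iv) *If $X$ is incomplete, then $\kappa_k(X)=\infty$ for every $k$.*

*Proof.* (i) Example 4.3 gives the lower bounds. For the upper bound, take at most $n+1$ elements $a_i\in K$, and put $s=\sum_i|a_i|$ and $j=\lceil\log_2(n+1)\rceil$. Split each $a_i$ into equal parts of seminorm at most $2^{-j}s$. At most $2^{j+1}$ parts are needed in total, and we add zeros to reach this number.

In each of $j+1$ rounds, order the terms by seminorm and merge consecutive pairs using (3.1). In round $i=0,\dots,j$, the seminorms sum to at most $s$, and each is at most $2^{i-j}s$. The errors in that round therefore total at most $\frac12(s+2^{i-j}s)$. The total error is at most $\frac12(j+3)s\le(\frac12\log_2n+2)s$.

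(ii) The upper bounds follow from (4.3), applied to at most $n+1$ terms in dimension $n$. The lower bounds are Examples 4.2 and 4.1.

(iii) Let $K$ have $S_3(1)$, and let $a_i=(x_i,y_i)\in K$ for $1\le i\le N$. By (4.5), terms with $x_i=0$ can be added without error, so assume that all $x_i\ne0$. Put $\lambda_i=\|x_i\|/\sum_j\|x_j\|$ and $\xi_i=x_i/\|x_i\|$. Theorem 4.2, applied to the points $a_i/\lambda_i$, gives (2.1) for this family with
$$r=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\xi_i-\xi_j\|.$$

In a Hilbert space, $\sum_{i,j}\lambda_i\lambda_j\|\xi_i-\xi_j\|^2\le2$. Also $\sum_{i\ne j}\lambda_i\lambda_j\le1-1/N$. The Cauchy–Schwarz inequality gives $r\le\sqrt{(N-1)/(2N)}$. In dimension $n$ we may take $N\le n+1$. Example 4.1 gives the matching lower bounds, using (4.8) with an orthonormal system in infinite dimensions.

In $L_p$, put $s=\min\{p,p'\}$. We use the inequality
$$\sum_{i,j}\lambda_i\lambda_j\|\xi_i-\xi_j\|_p^s\le2\sum_i\lambda_i\|\xi_i\|_p^s$$
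of Wells and Williams [18]. It follows by Riesz–Thorin interpolation, since the map $(\xi_i)\mapsto(\xi_i-\xi_j)$ has norm at most $2$ for the weighted mixed norms $L_1(L_1)$ and $L_1(L_\infty)$, and at most $\sqrt2$ for $L_2(L_2)$. Hence $r\le2^{1/s-1}=2^{-1/\max\{p,p'\}}$.

For the reverse bound, let $N\to\infty$ in (4.8). Normalized indicators of disjoint intervals give $\delta=2^{1/p'}$. Rademacher functions give $\delta=2^{1/p}$.

(iv) The space $X$ is infinite-dimensional. Take $g$ from Example 4.3 and put
$$g_L(x)=\min_{w\in\operatorname{dom}g}\{g(w)+L\|x-w\|\}.$$
This function is nonnegative, Lipschitz and positively homogeneous. It increases to $g$ on $\operatorname{dom}g$ as $L\to\infty$. Comparison with $w=0$ shows that a minimizer satisfies $\|w\|\le2\|x\|$. Hence $g_L$ is $2$-subadditive.

Take $\zeta$ from the proof of Theorem 3.2 with $S=\emptyset$. It is $1$-subadditive because $0\le\zeta\le\frac12\|\cdot\|$. So $(g_L+\zeta)/3$ is $1$-subadditive, and by (3.5) it has no nonzero admissible direction. It therefore has $S_k(1)$ for every $k$. By (2.2), its gap is at least
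$$\frac13\left(\frac{g_L(\sum_ib_i)}{n(1+\eta)}-\frac12\right).$$
This tends to infinity when first $L\to\infty$ and then $n\to\infty$. □

**Remark 4.3.** The infinite-dimensional upper bounds in (ii) and (iii) hold, with the same proofs, for set-valued maps into any Banach space $Y$ ordered as in Section 2. The numbers $\sqrt{n/(2n+2)}$ and $n/(n+1)$ are the radius-to-diameter constants of Jung [9] and Bohnenblust [1]. Example 4.1 uses their extremal simplices.

## 5. Optimality conditions of problem (SP)

Let $(x_0,y_0)$ be a Benson proper efficient solution of (SP), and let $z_0\in G(x_0)\cap(-D)$. In this section $K$ is the radial cone of $\operatorname{epi}(F,G)$ at $(x_0,y_0,z_0)$. The ordering cone is $C\times D$, and $e=(e_C,e_D)$ is a fixed interior point of it.

**Theorem 5.1.** *Let $X,Y,Z$ be Banach spaces. Suppose that every existing second-order epiderivative of $(F,G)$ at $(x_0,y_0,z_0)$ is $\varepsilon$-subadditive. Let $d=(u,v,w)\in K$ with $(v,w)\in-(C\times D)$. Put $r=(1-1/N)\varepsilon$ if $d=0$ and $N=\dim(Y\times Z)<\infty$, and put $r=\varepsilon$ otherwise.*

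*Then $d$ is admissible, and there are $\phi\in C^+$ and $\psi\in D^+$ such that*
$$\phi(e_C)+\psi(e_D)=1,\qquad \phi(y)+\psi(z)\ge-r\|x\|\quad\text{for all }(x,y,z)\in K_d. \tag{5.1}$$
*One can take $\phi\in C^{+i}$ if $C$ has a compact base and some $(\hat x,\hat y,\hat z)\in\operatorname{graph}(F,G)$ satisfies*
$$\hat z-z_0+r\|\hat x-x_0\|e_D\in-\operatorname{int}D. \tag{5.2}$$

*Proof.* The first step follows the idea of [19, Thm. 4.1]. Put
$$B=\operatorname{cl}\operatorname{cone}(F(U)+C-y_0),\qquad\Omega=\{(y,z):y\in B\ \text{ or }\ z\notin-\operatorname{int}D\}.$$
Then $\Omega$ is a closed cone and $\Omega+(C\times D)=\Omega$. If $(x,y,z)\in\operatorname{epi}(F,G)$ and $z-z_0\in-\operatorname{int}D$, then $x\in U$, so $y-y_0\in B$. Hence $K\subset X\times\Omega$, and then $K_d\subset X\times\Omega$. Proper efficiency gives $-e\notin\Omega$. By Lemma 3.1, $d$ is admissible and $H_K$ exists.

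Let $M$ be the convex cone generated by the vectors $(y,z)+r\|x\|e$ with $(x,y,z)\in K_d$. It contains $C\times D$. If $r=\varepsilon$, then $M\subset\Omega$ by (4.2). In the other case, each element of $M$ is a sum of at most $N$ generators, and $M\subset\Omega$ by (4.3). Thus $\operatorname{cl}M\subset\Omega$. Separating $-e$ from $\operatorname{cl}M$ gives (5.1).

Under (5.2), $M$ contains a point $(y',z')$ with $z'\in-\operatorname{int}D$. Suppose that $c\in C$ and $(-c,0)\in\operatorname{cl}M$. Then $(-c+ty',tz')\in\Omega$ for all $t>0$, so $-c+ty'\in B$. Hence $-c\in B$, and $c=0$. If $B_C$ is a compact base of $C$, we can therefore strictly separate $(-B_C)\times\{0\}$ from $\operatorname{cl}M$. After normalization, this gives (5.1) with $\phi\in C^{+i}$. □

**Remark 5.1.** Generalized cone-convexity implies the subadditivity hypothesis with $\varepsilon=0$. Under the additional assumptions of the last assertion, we then recover the conclusion of [19, Thm. 4.2]. Its weak domination hypothesis is automatic.

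Some qualification such as (5.2) is needed, although none is stated there. Take $E=\{0\}\cup[1,\infty)$, $C=D=\mathbb R_+$, $F(x)=-x$, $G(0)=-1$, and $G(x)=1$ for $x\ge1$. The only feasible point is $0$, and $(F,G)$ is generalized cone-convex at $(0,0,-1)$. Here $K=\{x\ge0,\ y\ge-x,\ z\ge0\}$. So $(-1,0)\in H_{K_0}(1)$, which excludes every multiplier with $\phi>0$.

We finish by showing that the error in Theorem 5.1 is optimal for $d=0$, and that first-order information cannot give a dimension-free error.

**Theorem 5.2.** *Let $m,l\ge1$, $N=m+l$ and $\varepsilon>0$. Take $X=\ell_1^N$, $C=\mathbb R_+^m$, $D=\mathbb R_+^l$ and $e=\mathbf 1=(1,\dots,1)$. Put*
$$\rho_1=\tfrac\varepsilon2\log_2N,\qquad\rho_2=(1-1/N)\varepsilon.$$
*For $k=1,2$ there is a problem (SP) with continuous single-valued data and a Benson proper efficient solution at which $S_k(\varepsilon)$ holds, with the following property. For every $0\le r<\rho_k$, condition (5.2) holds, but no multipliers satisfy (5.1) with $d=0$.*

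*Proof.* On $E=\mathbb R^N_+$, let $g=\varepsilon\mathcal E$ if $k=1$, and let $g(x)=-\varepsilon\max_ix_i$ if $k=2$. Write $\bar x=\frac1N\sum_ix_i$ and $\mu(x)=\max_i(x_i-\bar x)$, so that $\|x-\bar x\mathbf 1\|_\infty\le N\mu(x)$.

On the simplex $\{x\in E:\bar x=1\}$, the function $g$ is bounded, and it is Lipschitz near $\mathbf 1$. By homogeneity there is $c>0$ such that
$$-c\mu(x)\le g(x)-\bar xg(\mathbf 1)\le c\mu(x)\qquad(x\in E).$$
Fix $L>c$ and define
$$f_j(x)=g(x)-\bar xg(\mathbf 1)+L(x_j-\bar x),\qquad F=(f_1,\dots,f_m),\quad G=(f_{m+1},\dots,f_N).$$
At the origin, $K=\operatorname{epi}(F,G)$ and $-\mathbf e\notin K$. Each $f_j-g$ is linear. Hence (3.1) holds for $k=1$ by Example 4.3, and (4.1) holds for $k=2$ by Example 4.1 and Theorem 4.1. So $S_k(\varepsilon)$ holds.

Let $x$ be feasible. If $\mu(x)=0$, then $F(x)=0$. Otherwise, an index $j$ attaining $\mu(x)$ has $f_j(x)\ge(L-c)\mu(x)>0$, so $j\le m$. Every $f_i(x)$ is at least $-(c+NL)\mu(x)$. Thus the function
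$$y\mapsto\max_jy_j+\frac{L-c}{c+NL}\min_jy_j$$
is nonnegative on $F(U)$. It is continuous, monotone, positively homogeneous and negative on $-C\setminus\{0\}$. So the origin is Benson proper efficient.

At the coordinate vector $b_i$ we have $f_j(b_i)=-\rho_k+L(\delta_{ij}-1/N)$. Hence $\hat x=b_1$ satisfies (5.2). Given $\lambda=(\phi,\psi)$ with $\sum_j\lambda_j=1$, choose $i$ with $\lambda_i\le1/N$. Then
$$\sum_j\lambda_jf_j(b_i)\le-\rho_k<-r\|b_i\|,$$
so (5.1) fails. □

## 6. Concluding remarks

In Banach spaces, existence of the first-order epiderivative gives a dense $F_\sigma$ set of second-order directions. For continuous real functions, nothing more can be said about this set. For real functions on infinite-dimensional Hilbert spaces and on $L_p[0,1]$, $1<p<\infty$, approximate subadditivity first controls the convexity gap at order two, and it reaches its best constant at order three.

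Two questions remain open here. In Euclidean $n$-space we have shown that $\kappa_2$ lies between $1-n^{-1/2}$ and $n/(n+1)$, but we have not determined it in general. We also do not know whether $\kappa_k(X)=\kappa_3(X)$ for all $k\ge3$ in every Banach space.
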